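\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\bR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newtheorem{algo}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf\Large A Short Proof of the Linear and Asymptotically Superlinear Convergence of the Augmented Lagrangian Method with a Relative Error Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Zhao and Chen [arXiv:1910.06937] on the convergence rate of the inexact augmented Lagrangian method of Eckstein and Silva. The existing proof imports a global convergence theorem and then carries out a separate local analysis. We obtain both parts from one elementary inequality for the distance to the saddle point set, applied at two starting points. The first makes the residuals vanish. The second turns the inexact iteration into an exact proximal step and gives the Q-linear rate. As a byproduct, the constants in the theorem are slightly improved.

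\medskip
\noindent{\it Keywords}: Augmented Lagrangian method; Relative error criterion; Error bound; Convergence rate.
\end{abstract}

\section{Introduction}

The augmented Lagrangian method of \citet{hestenes} and \citet{powell} owes much of its efficiency to its {\it fast} local convergence: the multipliers approach the dual solution set Q-linearly, with a modulus that vanishes as the penalty parameter grows. \citet{zhao} proved that, under a local error bound, this remains true when the subproblems are stopped by the relative error criterion of \citet{eckstein13}. Our objective is to prove their theorem, with the same hypotheses and conclusions, by a simpler argument.

For convex problems, \citet{rockalm} identified the classical method with the proximal point algorithm (PPA) on the dual. Its rate therefore follows from the analysis of the PPA in \citet{rockppa}, which \citet{luque} extended to nonunique solutions. Relative error criteria for the PPA go back to Solodov and Svaiter; see in particular the hybrid proximal extragradient method of \citet{solodov}. The criterion of \citet{eckstein13} involves an auxiliary sequence, and the resulting method has been analyzed outside these frameworks. Its global convergence was established in \citet{eckstein13}, strengthened in \citet{alves}, and extended to relaxed multiplier steps in \citet{eckstein25}. More recently, \citet{zhu} and \citet{yang} obtained rates for variants with a proximal term. They require that term to be strictly positive, so their results do not contain the theorem considered here, for which we know of no proof other than the original one.

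As in \citet{zhao}, the problem is
\begin{equation}\label{prob}
\min_{x\in\cX}\ f(x)\quad\mbox{s.t.}\quad h(x)=0,\quad g(x)\le0 .
\end{equation}
Here $\cX$ is a finite dimensional real Hilbert space, $f:\cX\to(-\infty,+\infty]$ is closed, proper and convex, $h:\cX\to\bR^{m_1}$ is affine, and the components of $g:\cX\to\bR^{m_2}$ are convex and continuously differentiable.

The idea of the proof is as follows. Each iteration produces a primal-dual point $z$ and a subgradient $v$ of the Lagrangian at $z$. A step in the direction $-v$ reduces the squared distance to the saddle point set by at least as much as it reduces the squared distance to $z$, {\it wherever the step starts}. For the step that updates the auxiliary variable and the multipliers, the error criterion bounds this reduction from below, so the residuals tend to zero. For the parallel step that ends at $z$, the auxiliary variable is absent and the rate follows. The inequality itself is known from \citet{solodov}, and its use for an exact proximal step is Luque's argument. Our contribution is the observation that these two substitutions prove the whole theorem. No convergence result for any algorithm is used.

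Sect.~\ref{sec:pre} proves the inequality, and Sect.~\ref{sec:algo} states the method. Sect.~\ref{sec:conv} contains the theorem, its proof and a comparison with the original argument. Sect.~\ref{sec:end} concludes.

\subsection*{Notation}
Product spaces carry the norm $\|(x,p)\|^2=\|x\|^2+\|p\|^2$, and $\dist(z,C):=\inf_{z'\in C}\|z-z'\|$. Maxima and minima of vectors are taken componentwise. We put $m:=m_1+m_2$ and $\cK:=\bR^{m_1}\times\bR^{m_2}_+$, and write $G:=(h,g)$ for the constraint mapping and $p=(\lambda,\mu)\in\bR^m$ for the multipliers.

\section{Preliminaries}\label{sec:pre}

The Lagrangian of \eqref{prob} is $\cL(x,p):=f(x)+\langle p,G(x)\rangle$ for $p\in\cK$, and $\cL(x,p):=-\infty$ otherwise. The relation $(y,u)\in\partial\cL(x,p)$ means that
\begin{align}
\cL(x',p)&\ge\cL(x,p)+\langle y,x'-x\rangle\qquad\forall x'\in\cX,\label{subx}\\
\cL(x,p')&\le\cL(x,p)-\langle u,p'-p\rangle\qquad\forall p'\in\bR^m,\label{subp}
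\end{align}
which forces $x\in\dom f$ and $p\in\cK$. Thus $S:=(\partial\cL)^{-1}(0)$ is the set of saddle points of $\cL$, that is, of solutions to the Karush--Kuhn--Tucker (KKT) system of \eqref{prob}. We assume throughout that $S\ne\emptyset$. Then $S=X^*\times P^*$, where $X^*$ and $P^*$ are the solution sets of \eqref{prob} and of its dual $\max_p\inf_x\cL(x,p)$ \citep[Lemma 36.2]{rocbook}. Hence
\begin{equation}\label{split}
\dist^2((x,p),S)=\dist^2(x,X^*)+\dist^2(p,P^*).
\end{equation}

The next lemma is the basic estimate of \citet{solodov}, written for the distance function and with no error criterion imposed.

\begin{lemma}\label{lem}
Let $v\in\partial\cL(z)$ and $c>0$. For any $\zeta\in\cX\times\bR^m$ and $\zeta':=\zeta-cv$,
\[
\dist^2(\zeta,S)-\dist^2(\zeta',S)\ \ge\ \|\zeta-z\|^2-\|\zeta'-z\|^2 .
\]
\end{lemma}

\begin{proof}
Write $z=(x,p)$ and let $z^*=(x^*,p^*)\in S$. By \eqref{subx} at $x^*$ and \eqref{subp} at $p^*$, we have $\langle v,z-z^*\rangle\ge\cL(x,p^*)-\cL(x^*,p)\ge0$. So the last term of the identity
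\[
\|\zeta-z^*\|^2-\|\zeta'-z^*\|^2=\|\zeta-z\|^2-\|\zeta'-z\|^2+2c\langle v,z-z^*\rangle
\]
is nonnegative. Now use $\|\zeta'-z^*\|\ge\dist(\zeta',S)$ and take the infimum over $z^*\in S$.
\end{proof}

\section{An Inexact Augmented Lagrangian Method}\label{sec:algo}

For a penalty parameter $c>0$, the augmented Lagrangian of \eqref{prob} is
\[
\cL_c(x,p):=f(x)+\langle\lambda,h(x)\rangle+\frac c2\|h(x)\|^2
+\frac1{2c}\big(\|\max\{0,\mu+cg(x)\}\|^2-\|\mu\|^2\big).
\]

\begin{center}
\fbox{\begin{minipage}{.96\textwidth}
\begin{algo}\label{alg}
{\bf The method of \citet{eckstein13}.}
\end{algo}
Fix $\sigma\in[0,1)$, penalty parameters with $\inf_k c_k>0$, and points $p^0=(\lambda^0,\mu^0)\in\cK$ and $w^0\in\cX$. For $k=1,2,\ldots$,
\begin{enumerate}
\item[\bf 1.] compute $x^k\in\cX$ and $y^k\in\partial_x\cL_{c_k}(x^k,p^{k-1})$ satisfying
\[
\frac2{c_k}\big|\langle w^{k-1}-x^k,y^k\rangle\big|+\|y^k\|^2
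\le\sigma\Big(\|h(x^k)\|^2+\big\|\min\{\mu^{k-1}/c_k,\,-g(x^k)\}\big\|^2\Big);
\]
\item[\bf 2.] update $p^k=(\lambda^k,\mu^k)$ and $w^k$ by
\[
\lambda^k:=\lambda^{k-1}+c_kh(x^k),\quad
\mu^k:=\max\{0,\mu^{k-1}+c_kg(x^k)\},\quad
w^k:=w^{k-1}-c_ky^k .
\]
\end{enumerate}
\end{minipage}}
\end{center}

Following \citet{eckstein13}, we restate the iteration in terms of $\partial\cL$. Put
\[
u^k:=(p^{k-1}-p^k)/c_k,\qquad z^k:=(x^k,p^k),\qquad v^k:=(y^k,u^k).
\]
Step 2 gives $u^k=\big(-h(x^k),\,\min\{\mu^{k-1}/c_k,-g(x^k)\}\big)$, so the criterion in Step 1 reads
\begin{equation}\label{crit}
\frac2{c_k}\big|\langle w^{k-1}-x^k,y^k\rangle\big|+\|y^k\|^2\le\sigma\|u^k\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{incl}
v^k\in\partial\cL(z^k).
\end{equation}
Indeed, each of $\cL_{c_k}(\cdot,p^{k-1})$ and $\cL(\cdot,p^k)$ is $f$ plus a differentiable convex function with gradient $\sum_i p^k_i\nabla G_i(x^k)$ at $x^k$. They therefore have the same subdifferential at $x^k$, which gives \eqref{subx}. Also, $p^k$ is the projection of $p^{k-1}+c_kG(x^k)$ onto $\cK$. Hence $\langle u^k+G(x^k),p'-p^k\rangle\le0$ for all $p'\in\cK$, which is \eqref{subp}.

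\section{Convergence Rate Analysis}\label{sec:conv}

\subsection{An error bound condition}

The hypothesis of \citet{zhao} is local upper Lipschitz continuity of $(\partial\cL)^{-1}$ at the origin. This notion is due to \citet{robinson} and was used for the PPA by \citet{luque}. Written out, it is the following.

\begin{assumption}\label{ass}
There are $\kappa>0$ and $\epsilon>0$ such that
\[
\dist(z,S)\le\kappa\|v\|\qquad\mbox{whenever } v\in\partial\cL(z)\mbox{ and }\|v\|\le\epsilon .
\]
\end{assumption}

The set $S$ need not be a singleton or bounded.

\subsection{The convergence rate}

\begin{theorem}[{\citealp[Theorem 4.1]{zhao}}]\label{thm}
Let the KKT solution set $S=X^*\times P^*$ be nonempty, let Assumption~\ref{ass} hold, and let Algorithm~\ref{alg} generate infinite sequences.
\begin{enumerate}
\item[(a)] For all sufficiently large $k$,
\[
\dist(x^k,X^*)\le\frac{\kappa(1+\sqrt\sigma)}{c_k}\|p^{k-1}-p^k\|,
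\]
and $\dist(x^k,X^*)\to0$.
\item[(b)] If in addition $\liminf_k c_k>2\kappa(\sigma+\sqrt\sigma)$, then for all sufficiently large $k$,
\[
\dist(p^k,P^*)\le\rho_k\dist(p^{k-1},P^*),
\]
where
\[
\rho_k:=\frac{\kappa\sqrt{1+\sigma}}{\sqrt{c_k^2-2\kappa(\sigma+\sqrt\sigma)c_k+\kappa^2(1+\sigma)}} .
\]
Moreover, $\limsup_k\rho_k<1$, and $\rho_k\to0$ if $c_k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $a_k:=\dist(x^k,X^*)$, $d_k:=\dist(p^k,P^*)$ and $\gamma:=\kappa\sqrt{1+\sigma}\le\kappa(1+\sqrt\sigma)$. By \eqref{incl}, Lemma~\ref{lem} applies with $(z,v,c)=(z^k,v^k,c_k)$ and any $\zeta$.

\medskip
{\it (a)} Take $\zeta=(w^{k-1},p^{k-1})$, so that $\zeta'=(w^k,p^k)$. The lemma and \eqref{crit} give
\begin{equation}\label{global}
\begin{aligned}
&\dist^2((w^{k-1},p^{k-1}),S)-\dist^2((w^k,p^k),S)\\
&\qquad\ge c_k^2\|u^k\|^2+2c_k\langle w^{k-1}-x^k,y^k\rangle-c_k^2\|y^k\|^2
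\ \ge\ (1-\sigma)c_k^2\|u^k\|^2 .
\end{aligned}
\end{equation}
The left side telescopes and $\inf_kc_k>0$, so $u^k\to0$. Since $\|v^k\|\le\sqrt{1+\sigma}\,\|u^k\|$ by \eqref{crit}, Assumption~\ref{ass} applies for all large $k$ and yields
\begin{equation}\label{eb}
\sqrt{a_k^2+d_k^2}=\dist(z^k,S)\le\gamma\|u^k\| .
\end{equation}
As $\|u^k\|=\|p^{k-1}-p^k\|/c_k$, this proves (a).

\medskip
{\it (b)} Take $\zeta=(x^k+c_ky^k,\,p^{k-1})$, so that $\zeta'=z^k$. By \eqref{split}, the triangle inequality and the lemma,
\[
(a_k+c_k\|y^k\|)^2+d_{k-1}^2\ \ge\ \dist^2(\zeta,S)\ \ge\ a_k^2+d_k^2+c_k^2\|y^k\|^2+c_k^2\|u^k\|^2 .
\]
The terms $a_k^2$ and $c_k^2\|y^k\|^2$ cancel. Put $\tau:=2\kappa(\sigma+\sqrt\sigma)\ge2\sqrt\sigma\,\gamma$, and fix $\delta>0$ such that $c_k\ge\tau+\delta$ for all large $k$. Using $\|y^k\|\le\sqrt\sigma\|u^k\|$ and \eqref{eb}, we get, for all large $k$,
\begin{equation}\label{local}
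d_{k-1}^2-d_k^2\ \ge\ c_k^2\|u^k\|^2-2c_ka_k\|y^k\|
\ \ge\ c_k(c_k-\tau)\|u^k\|^2
\ \ge\ \frac{c_k(c_k-\tau)}{\gamma^2}\,d_k^2 .
\end{equation}
This is $d_k\le\rho_kd_{k-1}$, because $\rho_k^{-2}=1+c_k(c_k-\tau)/\gamma^2$. The last quantity is eventually at least $1+\delta^2/\gamma^2$, and it tends to infinity if $c_k$ does.
\end{proof}

We close this section with three comments on the proof.

\begin{remark}
The original proof has two layers. It takes $(y^k,u^k)\to0$ from \citet[Proposition 1]{eckstein13}, which rests on a Fej\'er monotonicity computation for $(w^k,p^k)$. It then makes a second computation for $p^k$ alone, follows the projections of $x^k$ and $p^k$ onto the solution sets, and derives separate bounds for the primal error, the cross term and the dual error \citep[(4.9)--(4.21)]{zhao}. Here each of the two computations is a substitution into Lemma~\ref{lem}, no projected sequences are needed, and the one estimate \eqref{eb} supplies all three bounds. Two of our intermediate inequalities should be credited to those papers: \eqref{global} is the distance form of the Fej\'er inequality of Eckstein and Silva, and the first inequality in \eqref{local} is the distance form of (4.11) of Zhao and Chen.
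\end{remark}

\begin{remark}
The starting point in (b) comes from rewriting \eqref{incl} as
\[
(x^k,p^k)=(I+c_k\partial\cL)^{-1}(x^k+c_ky^k,\,p^{k-1}).
\]
Each inexact iteration is thus an exact proximal step for $\partial\cL$, taken from a point whose dual component is the previous multiplier. This does not make Algorithm~\ref{alg} a PPA, since the primal component of that point depends on the output of the step. It suffices for the rate because $S$ is a product. For $y^k=0$, compare the description of the exact method as a semidefinite proximal iteration in \citet{lrs}.
\end{remark}

\begin{remark}
The proof gives slightly more than was stated. By \eqref{eb}, part (a) holds for the full distance $\dist((x^k,p^k),S)$, with $\sqrt{1+\sigma}$ in place of $1+\sqrt\sigma$. In (b), the only property of $\tau$ that we used is $\tau\ge2\sqrt\sigma\,\gamma$. Hence $2\kappa(\sigma+\sqrt\sigma)$ may be replaced by $2\kappa\sqrt{\sigma(1+\sigma)}$, both in the condition on $c_k$ and in $\rho_k$. Both new constants are strictly smaller when $\sigma>0$.
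\end{remark}

\section{Conclusions}\label{sec:end}

We have derived the theorem of \citet{zhao}, including the global convergence of the residuals on which it depends, from one distance inequality used twice. Once the iteration is written as \eqref{crit} and \eqref{incl}, the problem enters only through the monotonicity of $\partial\cL$, the product form of $S$ and the error bound. The same proof therefore covers this iteration for any monotone operator on a product of two real Hilbert spaces, provided that its zero set is a nonempty product and the error bound holds.

\begin{thebibliography}{99}

\bibitem[Alves and Svaiter(2016)]{alves}
Alves, MM and BF Svaiter (2016). A note on Fej\'er-monotone sequences in product spaces and its applications to the dual convergence of augmented Lagrangian methods. {\it Mathematical Programming}, 155, 613--616.

\bibitem[Eckstein and Silva(2013)]{eckstein13}
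Eckstein, J and PJS Silva (2013). A practical relative error criterion for augmented Lagrangians. {\it Mathematical Programming}, 141, 319--348.

\bibitem[Eckstein and Yu(2025)]{eckstein25}
Eckstein, J and C Yu (2025). Two innovations in inexact augmented Lagrangian methods for convex optimization. arXiv:2503.11809.

\bibitem[Hestenes(1969)]{hestenes}
Hestenes, MR (1969). Multiplier and gradient methods. {\it Journal of Optimization Theory and Applications}, 4, 303--320.

\bibitem[Li et~al.(2026)]{lrs}
Li, X, RT Rockafellar and D Sun (2026). Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519.

\bibitem[Luque(1984)]{luque}
Luque, FJ (1984). Asymptotic convergence analysis of the proximal point algorithm. {\it SIAM Journal on Control and Optimization}, 22, 277--293.

\bibitem[Powell(1969)]{powell}
Powell, MJD (1969). A method for nonlinear constraints in minimization problems. In {\it Optimization}, R Fletcher (ed.), 283--298. New York: Academic Press.

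\bibitem[Robinson(1976)]{robinson}
Robinson, SM (1976). An implicit-function theorem for generalized variational inequalities. Technical Summary Report 1672, Mathematics Research Center, University of Wisconsin--Madison.

\bibitem[Rockafellar(1970)]{rocbook}
Rockafellar, RT (1970). {\it Convex Analysis}. Princeton: Princeton University Press.

\bibitem[Rockafellar(1976a)]{rockalm}
Rockafellar, RT (1976a). Augmented Lagrangians and applications of the proximal point algorithm in convex programming. {\it Mathematics of Operations Research}, 1, 97--116.

\bibitem[Rockafellar(1976b)]{rockppa}
Rockafellar, RT (1976b). Monotone operators and the proximal point algorithm. {\it SIAM Journal on Control and Optimization}, 14, 877--898.

\bibitem[Solodov and Svaiter(1999)]{solodov}
Solodov, MV and BF Svaiter (1999). A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. {\it Set-Valued Analysis}, 7, 323--345.

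\bibitem[Yang et~al.(2025)]{yang}
Yang, L, J Zhu, L Liang and K-C Toh (2025). Convergence analysis of a relative-type inexact preconditioned proximal ALM for convex nonlinear programming. arXiv:2510.25261.

\bibitem[Zhao and Chen(2019)]{zhao}
Zhao, X-Y and L Chen (2019). On the linear and asymptotically superlinear convergence rates of the augmented Lagrangian method with a practical relative error criterion. arXiv:1910.06937.

\bibitem[Zhu et~al.(2024)]{zhu}
Zhu, J, L Liang, L Yang and K-C Toh (2024). ripALM: A relative-type inexact proximal augmented Lagrangian method for linearly constrained convex optimization. arXiv:2411.13267.

\end{thebibliography}

\end{document}
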